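\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]

\renewcommand{\P}[1]{\mathbb{P}\left[{#1}\right]}
\newcommand{\E}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\uu}[1]{\mathbb{U}\left[{#1}\right]}
\newcommand{\geo}[1]{\mathbb{G}\left[{#1}\right]}
\newcommand{\ind}[1]{\mathbf{1}_{\{{#1}\}}}

\begin{document}
\title{A short proof of the geometric expectation bound on monopoly revenue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Tamuz showed that a monopolist facing one buyer with a positive
  valuation has optimal revenue at least $1/e$ times the geometric
  expectation of the valuation and that, when revenue is finite,
  equality holds only for equal revenue distributions. We derive both
  statements from a single tail integral, which needs no separate
  treatment of atoms. For valuations with finite expectation, the same
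  method gives the best constant in his bound for the case that the
  geometric and arithmetic expectations are close.
\end{abstract}

\section{Introduction}
A seller has one object and faces one buyer, whose valuation $V>0$ is
drawn from a known distribution with CDF $F$. By
Myerson~\cite{myerson}, she can do no better than to post a price.
Tamuz~\cite{tamuz} proved that her optimal revenue is at least
$\frac1e\exp(\E{\log V})$, and identified the equal revenue
distributions as the extremal ones.

His proof takes the logarithm of the revenue $p(1-F(p))$, averages it
over a price $p$ drawn from $F$, and evaluates $\E{\log(1-F(V))}$ using
the uniformity of $F(V)$. The only other proof of this bound that we
have found, by Sivan, Syrgkanis and Tamuz~\cite{sst}, uses the same
computation together with Jensen's inequality. Now $F(V)$ is uniform
only when $F$ is continuous; for a point mass, $\E{\log(1-F(V))}$ is
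$-\infty$ rather than $-1$. This can be repaired, but it takes a further
argument. The equality case takes another, which passes from a
condition on the support of $F$ to the whole of $F$.

We give a proof that needs none of these steps. If the optimal revenue
is $c$, then the price $p$ is accepted with probability at most $c/p$.
Integrating this against $dp/p$ over $p>c$ gives the inequality. The
equality case is read off the same line, since the integrand records
$F(p)$ at every $p>c$. Beyond calculus we use only Tonelli's theorem and
the right continuity of $F$.

The technique is classical. The optimal revenue is the weak $L^1$
quasinorm of $V$, and integrating a tail bound is the usual proof of
Kolmogorov's inequality $\E{V^s}\leq c^s/(1-s)$, $0<s<1$
(see, e.g., \cite[Section 1.1]{grafakos}). Taking $s$-th roots and
letting $s\to0$ also yields Tamuz's inequality, although the limit loses
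the equality case. In pricing, the same tail bound is the familiar
statement that $V$ is stochastically dominated by an equal revenue
distribution. Elmachtoub, Gupta and Hamilton~\cite{egh} use it to obtain
tight comparisons of revenue with the expected valuation. Our
contribution is to apply this technique directly to the logarithm,
where it proves the whole theorem at once.

The proof has two by-products. It gives a random price that attains the
bound and depends only on the geometric expectation, provided that this
is positive and finite. And for valuations with finite expectation, a
truncated version of it lowers the constant $2^{4/3}=16^{1/3}$ in the
second theorem of~\cite{tamuz} to the optimal $6^{1/3}$.

\section{Definitions and results}
Let $V$ be a positive random variable with an arbitrary CDF
$F(p)=\P{V\leq p}$. Following~\cite{tamuz}, the optimal revenue and the
geometric expectation are
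\begin{align*}
  \uu{V}=\sup_{p>0}\,p\,\P{V>p},
  \qquad
  \geo{V}=\exp\left(\E{\log V}\right),
\end{align*}
where $\exp(-\infty)=0$. Since $V$ is positive, $\uu{V}>0$. For $c>0$,
the equal revenue distribution has CDF
\begin{align*}
  \Phi_c(p)=\begin{cases}0&p\leq c\\ 1-c/p&p>c,\end{cases}
\end{align*}
and its optimal revenue is $c$.

When $\uu{V}=\infty$, the bound $\uu{V}\geq\frac1e\geo{V}$ is trivial
whenever $\geo{V}$ is defined. The characterization of equality, here as
in~\cite{tamuz}, has to be read as a statement about finite revenue: if
$\P{V>p}=1/\log p$ for $p\geq e$, then both sides are infinite. The
following is thus the main theorem of~\cite{tamuz} in full.

\begin{theorem}[Tamuz]\label{thm:main}
  Let $V$ be a positive random variable with $c=\uu{V}<\infty$. Then
  $\uu{V}\geq\frac1e\geo{V}$, and equality holds exactly when
  $F=\Phi_c$.
\end{theorem}
\begin{proof}
  By the definition of $c$ we have $\P{V>p}\leq c/p$ for all $p>0$, and
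  so by Tonelli's theorem
  \begin{align}
    \label{eq:main}
    \E{\log\frac Vc}
    \leq\E{\int_c^\infty\ind{p<V}\,\frac{dp}{p}}
    =\int_c^\infty\P{V>p}\,\frac{dp}{p}
    \leq\int_c^\infty\frac{c}{p^2}\,dp
    =1.
  \end{align}
  That is, $\geo{V}\leq ec$.

  If $\geo{V}=ec$ then the last inequality is tight. Hence
  $\P{V>p}=c/p$ for almost all $p>c$, and by right continuity for all
  $p\geq c$. In particular $F(c)=0$, and so $F=\Phi_c$. Conversely, if
  $F=\Phi_c$ then both inequalities in Eq.~\ref{eq:main} are tight.
\end{proof}

The first inequality in Eq.~\ref{eq:main} just compares $\log(V/c)$ with
its positive part, which is the inner integral. The rest of the line
shows that this positive part is integrable, so that $\geo{V}$ is well
defined without any further assumption.

The same integral explains why a logarithm appears at all. For any
$a>0$, a seller who draws her price from $\Phi_a$ collects from a buyer
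with valuation $v$ an expected payment of
\begin{align*}
  \int_a^\infty p\,\ind{p<v}\,\frac{a}{p^2}\,dp
  =a\max\left\{\log\frac va,\,0\right\}.
\end{align*}
If $0<\geo{V}<\infty$ and $a=\geo{V}/e$, her expected revenue is
therefore at least $a\,\E{\log(V/a)}=\frac1e\geo{V}$. The random price
of~\cite{tamuz,sst} is drawn from $F$ itself, whereas this one requires
knowing a single number. Matching the payment to the function whose
expectation is known is an idea from robust pricing; see Carrasco et
al.~\cite{carrasco}, who treat polynomial moments.

We now apply the method to the second theorem of~\cite{tamuz}. This is
not needed for Theorem~\ref{thm:main}. The statement belongs to the
family of moment bounds studied in~\cite{egh}, and we make no claim of
priority for it.

\begin{theorem}
  Let $V$ be positive with $\E{V}<\infty$, and write
  $\geo{V}=(1-\delta)\E{V}$. Then
  $\uu{V}\geq\left(1-(6\delta)^{1/3}\right)\E{V}$. The constant $6$
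  cannot be replaced by a smaller one.
\end{theorem}
\begin{proof}
  Rescale so that $\E{V}=1$. By Markov's inequality $c=\uu{V}\leq1$, so
  $c=1/(1+r)$ for some $r\geq0$. Put $b=ce^r$. The function
  $h(v)=\log v-v/b$ increases up to $b$ and decreases after it, so for
  all $v>0$
  \begin{align*}
    h(v)\leq h(c)+\int_c^b\ind{p<v}\left(\frac1p-\frac1b\right)dp.
  \end{align*}
  Taking expectations and using $\P{V>p}\leq c/p$, we get
  \begin{align*}
    \E{\log V}-\frac1b
    \leq\log c-\frac cb+\left(1-\frac cb-\frac{cr}{b}\right).
  \end{align*}
  Since $c+cr=1$, this reads $\E{\log V}\leq\log c+1-e^{-r}$, or
  \begin{align}
    \label{eq:g}
    1-\delta\leq g(r),\qquad\text{where }
    g(r)=\frac{\exp(1-e^{-r})}{1+r}.
  \end{align}
  From $e^r\geq1+r+r^2/2$ we have
  \begin{align*}
    1-(1+r)e^{-r}\geq\frac{r^2/2}{1+r+r^2/2}\geq\frac{r^2}{2(1+r)^2},
  \end{align*}
  and hence
  \begin{align*}
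    -g'(r)=\exp(1-e^{-r})\,\frac{1-(1+r)e^{-r}}{(1+r)^2}
    \geq\frac{r^2}{2(1+r)^4}
    =\frac16\,\frac{d}{dr}\left(\frac{r}{1+r}\right)^3.
  \end{align*}
  As $g(0)=1$ and $r/(1+r)=1-c$, integration gives
  $\delta\geq1-g(r)\geq(1-c)^3/6$, which is the bound.

  For sharpness, fix $r>0$, let $c=1/(1+r)$ and $b=ce^r$, and take
  $V=\min\{V_c,b\}$, where $V_c$ has CDF $\Phi_c$. Then $\uu{V}=c$,
  $\E{V}=c+cr=1$ and $\E{\log V}=\log c+1-e^{-r}$, so Eq.~\ref{eq:g} is
  an equality. As $r\to0$ we have $-g'(r)\sim r^2/2$, and so
  $\delta\sim r^3/6\sim(1-c)^3/6$.
\end{proof}

\section{Open questions}
Both proofs rest on the fact that an upper bound on revenue constrains
every tail probability of $V$. A lower bound on revenue constrains only
one. The method therefore does not directly address the question, raised
in~\cite{tamuz}, of bounding revenue from above in terms of the
expectation and the entropy of the valuation. It would be interesting to
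know whether that question has a comparably short answer.

\end{document}
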